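# A Counting Proof of Dobson's Bound for Greedy Integer Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobson showed that for the problem minimize $cx$, $Ax\ge b$, $0\le x\le u$, $x$ integer, with non-negative data and $A,b$ integral, the greedy heuristic is within a factor $H(s)=1+\frac12+\cdots+\frac1s$ of the optimum, where $s$ is the largest column sum of $A$. We prove this, upper bounds included, by sorting one list of numbers and counting its large entries. We also give a short proof of his bound for a second heuristic, which rescales rows as it runs. There the nonzero entries of $A$ and $b$ may be any reals that are at least 1. As in the original analysis, the scaling constant must be small and the rescaling must be completed before each choice.

## 1. Introduction

Our subject is the covering program

$$
\begin{aligned}
&\text{minimize } cx\\
&\quad Ax\ge b\\
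&\quad 0\le x\le u,\quad x \text{ integer},
\end{aligned}\tag{P}
$$

where $A$ is $m\times n$, all of $A,b,c$ are non-negative, and each $u_j$ is a positive integer or $\infty$. We assume throughout that (P) is feasible. Dobson [3] proved that when $A$ and $b$ are integral, the greedy solution costs at most $H(s)$ times the optimum (his Theorems 2.1 and 3.1). He also proved a logarithmic bound for a modified heuristic on non-integral data whose nonzero constraint entries are at least 1 (his Theorem 4.1). These results extend the set covering bounds of Johnson [4], Lovász [5] and Chvátal [1]. Wolsey [8] extended the integral case to submodular covering, and Wan, Du, Pardalos and Wu [7] gave another proof of that extension.

These analyses of (P) either distribute the greedy cost over the columns of an optimal solution or build a dual solution. They then follow each column through the run to bound its share. Our proof for integral data does neither. For each use of a column $j$ in an optimal solution, write down $c_j,c_j/2,\dots,c_j/s_j$, where $s_j$ is the column sum. We show that *when $R$ units of demand remain, the greedy price per unit is at most the $R$'th largest number written down.* The greedy cost is therefore at most the sum of the list, which is the theorem. This refines the textbook estimate that the price is at most $\mathrm{OPT}/R$ [6, Chapter 2], which gives only the factor $H(\sum_i b_i)$.

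The integral case, with and without upper bounds, is proved in § 2, and the non-integral case in § 3. Neither proof relies on a cited result. In § 4 we compare the argument with earlier ones and identify what it borrows from them.

## 2. The Heuristic and Its Analysis for Integral Data

Replacing $a_{ij}$ by $\min(a_{ij},b_i)$ does not change the integer solutions, so we assume $a_{ij}\le b_i$. We also discard zero columns. Write $s_j=\sum_i a_{ij}$. The heuristic works on a copy of $(A,b)$ and breaks ties arbitrarily.

**Greedy 1**

```
x ← 0
while b ≠ 0 do
    choose a nonzero column k minimizing c_k / Σ_i a_ik
    x_k  ← x_k + 1
    b_i  ← b_i − a_ik        for all i
    a_ij ← min(a_ij, b_i)    for all i, j
    if x_k = u_k then set column k to 0
```

**Theorem 2.1 (Dobson).** Suppose $A$ and $b$ are integral. Let $\bar x$ be the output of Greedy 1 and let $y$ be any feasible solution of (P). Then

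$$
c\bar x\;\le\;\sum_{j=1}^n H(s_j)\,c_jy_j\;\le\;H\Big(\max_j s_j\Big)\,cy ,
$$

and the factor $H(\max_j s_j)$ cannot be lowered.

The last assertion comes from the standard example [1, 3]. Take $s$ rows with $b_i=1$, the $s$ unit columns with costs $1,\frac12,\dots,\frac1s$, and a column of ones with cost $1+\epsilon$. When $l$ rows remain, the best unit column has ratio $1/l$ and the column of ones has ratio $(1+\epsilon)/l$. So the heuristic pays $H(s)$, although $1+\epsilon$ suffices.

From now on $A,b$ denote the input and $A^r,b^r$ the working data when the $r$'th column $k_r$ is chosen. Define the column sums, the remaining demand and the price by

$$
w_j^r=\sum_i a_{ij}^r,\qquad R_r=\sum_i b_i^r,\qquad p_r=\frac{c_{k_r}}{w_{k_r}^r}.
$$

After the last iteration the remaining demand is 0. We need only one preliminary fact: a feasible solution also covers the working data.

**Lemma 2.2.** If $y$ is feasible for (P), then $A^ry\ge b^r$ for every $r$. Adding the rows gives

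$$
\sum_j w_j^r\,y_j\;\ge\;R_r. \tag{2.1}
$$

*Proof.* Let $x$ be the current greedy vector, and take a row with $b_i^r>0$. By the update rules, $b_i^r=b_i-\sum_j a_{ij}x_j$, and $a_{ij}^r=\min(a_{ij},b_i^r)$ whenever $x_j<u_j$. Let $J=\{j: y_j>x_j\}$. Each $j\in J$ has $x_j<u_j$ and $y_j\ge1$. If $a_{ij}^r=b_i^r$ for some $j\in J$, that column alone satisfies the row. Otherwise $a_{ij}^r=a_{ij}$ for all $j\in J$, and

$$
\sum_{j\in J}a_{ij}^ry_j\;\ge\;\sum_{j=1}^n a_{ij}(y_j-x_j)\;\ge\; b_i^r. \qquad\blacksquare
$$

In particular there is a nonzero column whenever $b^r\neq0$. Each iteration lowers the integer $R_r$, so the heuristic stops with a feasible solution.

*Proof of Theorem 2.1.* Make a list that contains, for each $j$, $y_j$ copies of each of the numbers

$$
\frac{c_j}{1},\ \frac{c_j}{2},\ \dots,\ \frac{c_j}{s_j}.
$$

Sort it as $q_1\ge q_2\ge\cdots$. Its sum is $\sum_j H(s_j)c_jy_j$.

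Fix an iteration $r$. Each $w_j^r$ is an integer between $0$ and $s_j$, and the choice rule gives $c_j/l\ge p_r$ for $l=1,\dots,w_j^r$. So at least $\sum_j w_j^ry_j$ entries of the list are $\ge p_r$. By (2.1), these include $q_1,\dots,q_{R_r}$. Since $w_{k_r}^r=R_r-R_{r+1}$,

$$
c_{k_r}\;=\;p_r\,(R_r-R_{r+1})\;\le\sum_{R_{r+1}<h\le R_r}q_h .
$$

The ranges of $h$ for different iterations are disjoint. Hence $c\bar x=\sum_r c_{k_r}$ is at most the sum of the list. ∎

## 3. Case of Non-integral Data

Now let $A$ and $b$ be real, with every nonzero entry at least 1. Let $d_j$ be the number of nonzero entries in column $j$ of $A$. Dobson's second heuristic uses a small constant $\delta>0$.

**Greedy 2.** Run Greedy 1 with the following step before each choice of a column.

```
while some column of sum < 1 has a nonzero entry
      in a row i that has not yet been scaled do
    scale row i: multiply it, with b_i, by δ / b_i
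```

We have written the scaling instruction as a loop, so that every column of sum below 1 has been dealt with when the choice is made. The proof of (4.2) in [3] rests on this same property. The analysis there also takes $\delta\le1$ and treats every scaling as a scaling down, which is condition (i) below. We add condition (ii) because it does not depend on the magnitudes of the data.

**Theorem 3.1.** Suppose every nonzero entry of $A$ and $b$ is at least 1. Let $0<\delta\le1$, and assume that either

(i) no scaling step enlarges a row, or

(ii) $\delta\le 1/\max_j d_j$.

Let $\bar x$ be the output of Greedy 2 and let $y$ be any feasible solution of (P). Then, with natural logarithms,

$$
c\bar x\;\le\;\sum_j\big(\log s_j+1+H(d_j)\big)c_jy_j\;\le\;\max_j\big\{\log s_j+1+H(d_j)\big\}\,cy .
$$

We keep the notation of § 2, with $A^r,b^r$ taken after the scaling. The proof of Lemma 2.2 used neither the choice rule nor the integrality of $A$ and $b$. The updates commute with multiplying a row by a positive number, so the lemma still holds.

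In an unscaled row, an entry in $(0,1)$ can arise only by truncation to the right-hand side, and then every nonzero entry of the row equals that right-hand side. So in a scaled row all entries, including the right-hand side, are $0$ or $\delta$, and the updates preserve this. As $\delta\le1$, no entry ever exceeds its input value. Thus for all $j$ and $r$,

$$
1\le w_j^r\le s_j\qquad\text{or}\qquad w_j^r\in\{0,\delta,2\delta,\dots,d_j\delta\}. \tag{3.1}
$$

Each iteration finishes a row or lowers an unscaled right-hand side by at least 1, so the heuristic stops with a feasible solution.

*Proof of Theorem 3.1.* For $t>0$, let $G(t)=\sum_{r:\,p_r\ge t}w_{k_r}^r$ be the demand covered at price $t$ or more. The role of the list is played by the two functions

$$
f_j(t)=\begin{cases}\min(s_j,\,c_j/t),& t\le c_j,\\ 0,& t>c_j,\end{cases}
\qquad\quad
g_j(t)=\delta\cdot\#\{\,l\in\{1,\dots,d_j\}: l\delta t\le c_j\,\}.
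$$

Direct integration over $t>0$ gives

$$
\int G=\sum_r p_rw_{k_r}^r=c\bar x,\qquad
\int f_j=c_j(1+\log s_j),\qquad
\int g_j=\sum_{l=1}^{d_j}\delta\,\frac{c_j}{l\delta}=c_jH(d_j).
$$

It therefore suffices to show that

$$
G(t)\;\le\;\sum_j\big(f_j(t)+g_j(t)\big)y_j . \tag{3.2}
$$

Let $r$ be the first iteration with $p_r\ge t$; if there is none, then $G(t)=0$. The choice rule gives $t\,w_j^r\le c_j$ for every $j$. In the first case of (3.1) this implies $t\le c_j$ and $w_j^r\le f_j(t)$. In the second it implies $w_j^r\le g_j(t)$.

Under (i), the demand covered from iteration $r$ onward is at most $R_r$. So $G(t)\le R_r\le\sum_j w_j^ry_j$ by (2.1), and (3.2) follows.

Under (ii), let $U$ be the set of rows that are unscaled and unsatisfied at the $r$'th choice. Later scaling adds at most $\delta$ to the demand of each row in $U$ and affects no other row, so $G(t)\le R_r+\delta|U|$. By Lemma 2.2, each row of $U$ has a nonzero entry of $A^r$ in some column $j$ with $y_j\ge1$. This column has $w_j^r\ge1$, since otherwise the row would have been scaled. Hence

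$$
G(t)\;\le\sum_{j:\,w_j^r\ge1}(w_j^r+\delta d_j)\,y_j+\sum_{j:\,w_j^r<1}w_j^r\,y_j .
$$

In the first sum $w_j^r\le f_j(t)$, and $\delta d_j=g_j(t)$ because $d_j\delta t\le t\le c_j$. In the second sum $w_j^r\le g_j(t)$. This gives (3.2) again. ∎

## 4. Some Comparisons with Earlier Proofs

**What is no longer needed.** Dobson's proof for integral data uses a price function for every row and every matrix entry, and an averaging theorem for monotone functions. Upper bounds require a second argument that splits each row's demand into two parts. For non-integral data he also solves an extremal problem by dynamic programming and passes to a limit. In § 3 that computation is replaced by the integral of $f_j$.

Wolsey's proof [8] is the closest to ours. It shows that the prices $p_r$ are non-decreasing and uses their increments as dual multipliers for inequalities of the form (2.1). It then bounds the resulting sum for each column by a separate lemma on monotone sequences. The proof in [7] avoids duality, but defines a charge for each element of the optimal solution and needs summation by parts to show that the charges cover the greedy cost.

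A recent direct proof by Dijkstra, Zverovich and Gagarin [2, Theorem 2] treats $k$-tuple domination, a unit-cost 0–1 case of (P). It uses a charge for each nonzero matrix entry, three lemmas about the charges, the monotonicity of the prices, and the estimate $(w-w')/w\le H(w)-H(w')$.

The proof in § 2 has no charges or multipliers and no summation by parts. It does not use monotonicity in $r$ of either $p_r$ or $w_j^r$. It needs no estimate of harmonic numbers, because $H(s_j)c_j$ is exactly the sum of the numbers written down for one use of column $j$. Upper bounds enter only through the remark that $y_j>x_j$ implies $x_j<u_j$.

**What is borrowed.** The heuristics and their guarantees are Dobson's, and pricing demand by the unit follows Chvátal [1]. Inequality (2.1) is the form that Wolsey's covering constraints take for (P). Bounding the demand left when the price first reaches a threshold goes back, for unit costs, to Lovász [5]. The integral over thresholds in § 3 can be read as a continuous form of Wolsey's multipliers. The step offered as new is the rank-by-rank comparison with a single sorted list in § 2. We know of no earlier use of it, though for so elementary an argument we cannot exclude one.

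**Scope of the argument.** The simplification does not depend on the linear form of the constraints. Let $F$ be an integer-valued, non-decreasing, submodular function on the subsets of a finite set $N$, with $F(\emptyset)=0$, and let the costs be non-negative. The greedy heuristic enlarges its current set $S^r$ by an element of least cost per unit of positive gain, until it reaches the value $F(N)$. Put

$$
w_j^r=F(S^r\cup\{j\})-F(S^r),\qquad R_r=F(N)-F(S^r),\qquad s_j=F(\{j\}).
$$

If $F(Y)=F(N)$, submodularity gives $w_j^r\le s_j$ and

$$
\sum_{j\in Y}w_j^r\;\ge\; F(S^r\cup Y)-F(S^r)\;=\;R_r,
$$

which is (2.1). The proof of Theorem 2.1 now applies unchanged and bounds the greedy cost by $\sum_{j\in Y}H(s_j)c_j$. So it also proves Wolsey's bound $H(\max_j F(\{j\}))$.
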